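# Diffusion-Based Molecular Timing Channels with First-Order Degradation: Capacity Grows as the Fifth Root of the Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity bounds for the diffusion-based molecular timing (DBMT) channel assume that chemical reactions destroy each particle at a prescribed age. This work determines what such reactions can deliver once their dissipation is counted. The particles diffuse in one dimension without drift, and degrade independently through a finite first-order reaction network whose rates do not depend on position or time. Each particle costs one unit of thermal energy plus the free energy it dissipates. Let $c$ be the Lévy parameter, $P$ the power, and $\lambda$ a limit on the release rate. For large $Pc$ and $\lambda c$, the capacity maximized over all such networks, of any size, is within absolute constant factors of $c^{-1}\min\{(Pc)^{1/5},(\lambda c)^{1/3}\}$. Consequently, matching the order of the capacity of a deterministic lifetime takes power of order $\lambda^{5/3}$. If the reactions may also switch the detectability of a particle, and only power is limited, the growth becomes $P^{1/4}$ up to a logarithmic factor.

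## I. Introduction

In a molecular timing channel, a message is carried by the times at which identical particles are released, and the receiver sees only the times at which particles arrive. Under free diffusion the delays are Lévy-distributed and have infinite mean, so particles overtake one another and interfere over long periods.

Farsad, Murin, Eckford and Goldsmith [1] dealt with this by giving every particle a deterministic lifetime $\tau_n$ and separating releases by guard intervals. They bounded the capacity per second with one particle per slot. In [2] they allowed $M$ simultaneous particles, and found polylogarithmic growth in $M$ for two receivers, against an upper bound that is linear in $M$. Both papers justify the lifetime by degradation reactions. However, reactions are random, and making their completion time precise costs free energy.

In this work, we ask how far the rates of [1], [2] can be improved when both the code and the reactions may be designed freely, but the reactions must be paid for. We remove the slots and allow any finite first-order network with constant rates. Each particle is charged one unit of thermal energy plus its dissipation. For power $P$ and release rate at most $\lambda$, with $Pc$ and $\lambda c$ large, Theorem 1 gives

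$$
\mathsf C_{\rm deg}(\lambda,P)\asymp \frac1c\min\{(Pc)^{1/5},(\lambda c)^{1/3}\}.
$$

Thus a rate $\mathsf R\gg1/c$ costs order $(\mathsf Rc)^4$ thermal units per nat. Theorem 2 shows that, with only power limited, delayed activation raises the exponent from $1/5$ to $1/4$, and that no network in the model gives a larger exponent.

The construction explains the exponent. A chain of reactions that dissipates order $\Omega^2$ fixes the lifetime to within $1/\Omega$. The resulting edge in the arrival density supports order $\Omega$ nats per second when order $\Omega^3$ particles are released per second. The main work is the converse, which must cover every lifetime distribution and every release pattern. A variance bound does not suffice, because a broad lifetime distribution may still contain sharp features. We use Fisher information instead, and reduce the converse to the metric entropy of convex functions.

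Earlier studies of degradation evaluate particular mechanisms and modulations [3], [4]. Rose and Mian [5] treat unslotted identical particles with finite mean delay. Their upper bound for exponential delays is linear in the release rate at high load. Eckford *et al.* [6] find a minimum of one thermal unit per nat in a model that charges for the transmitter's reservoirs. To our knowledge, no earlier bound relates capacity to the dissipation of the degradation mechanism.

Three of our tools come from elsewhere. Bounding information by a divergence cover is the method of Yang and Barron [7]. Lemma 1 adapts the permanent argument of Han and Niles-Weed [8]. Lemma 2 is a Fisher-information form of the thermodynamic uncertainty relation [9]. Its closest relatives are the first-passage version of Pal, Reuveni and Rahav [10] and the version for state observables of Koyuk and Seifert [11].

Section II sets out the model. Section III bounds the capacity for a given arrival density. Section IV proves the main theorems, Section V returns to the deterministic lifetime, and Section VI concludes.

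***Notation:*** Logarithms are natural, and energy is measured in units of Boltzmann's constant times the temperature. We write $A\lesssim B$ if $A\le KB$ for an absolute constant $K$, whose value may change between uses, and $A\asymp B$ if also $B\lesssim A$. Relative entropy is $D(\cdot\|\cdot)$, and $\Pi_\nu$ is the law of a Poisson process with intensity $\nu$. We put $\hat g(\omega)=\int g(t)e^{-\mathrm i\omega t}dt$ and $0/0=0$.

## II. System Model and Problem Formulation

### A. The Channel

We make the following assumptions.

**A1)** The transmitter and receiver share a clock. Release times are controlled exactly and arrival times are measured exactly. Recorded particles are indistinguishable.

**A2)** A particle is absorbed when it first reaches the receiver. The propagation times are i.i.d. with Lévy density

$$
f(t)=\sqrt{\frac{c}{2\pi t^3}}\,e^{-c/(2t)},\qquad t>0,
$$

and $f(t)=0$ for $t\le0$. We write $\bar F(t)=\int_t^\infty f$.

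**A3)** From its release, each particle runs a copy of one finite-state continuous-time Markov chain, independently of its motion and of the other particles. The chain has a fixed initial law, jumps from $i$ to $j$ at rate $q_{ij}$, and destroys the particle at rate $\kappa_i$ in state $i$.

**A4)** A particle that arrives in state $i$ is recorded with probability $v_i\in[0,1]$.

We call the data in A3 and A4 a *network*. It is a *degradation network* if all $v_i=1$, so that every surviving particle is recorded on arrival, as in [1].

Let $p_i(t)$ be the probability that the chain is alive and in state $i$ at age $t$. Define

$$
S(t)=\sum_iv_ip_i(t),\qquad \varphi(t)=\sum_i\kappa_ip_i(t),\qquad g(t)=f(t)S(t).
$$

Then $\varphi$ is the density of the lifetime $\xi\in(0,\infty]$, and $g$ is the sub-probability density of a recorded delay. In a degradation network, $S(t)=\Pr\{\xi>t\}$ and $S'=-\varphi$. The channel of [1] has $\xi\equiv\tau_n$.

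### B. The Cost of a Particle

With fluxes $J_{ij}(t)=p_i(t)q_{ij}$, the entropy production rate [12] is

$$
\sigma(t)=\sum_{i<j}(J_{ij}-J_{ji})\log\frac{J_{ij}}{J_{ji}} .
$$

A term is zero if both fluxes vanish, and infinite if exactly one does. The mean dissipation before a particle is destroyed or absorbed is

$$
\Sigma=\int_0^\infty\sigma(t)\bar F(t)\,dt .
$$

We charge $1+\Sigma$ per particle. Replacing the production cost $1$ by another fixed positive number affects only constants. The final destruction step is not charged, which strengthens the converse. Remark 2 shows that the construction does not depend on this exemption.

### C. Capacity Formulation

**Definition 1 (Code and Capacity).** A $(T,\mathsf R,\lambda)$ code assigns to each of $\lceil e^{\mathsf RT}\rceil$ equiprobable messages a multiset of at most $\lambda T$ release times in $[0,T)$. The decoder observes the arrivals recorded by time $T$. The capacity $\mathsf C_g(\lambda)$ is the supremum of the rates $\mathsf R$ for which the error probability can be made to vanish as $T\to\infty$.

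**Definition 2 (Capacity at Power $P$).** For $0<\lambda\le\infty$,

$$
\mathsf C_{\rm deg}(\lambda,P)=\sup\mathsf C_g\Big(\min\Big\{\lambda,\frac P{1+\Sigma}\Big\}\Big),\qquad
\mathsf C_{\rm all}(P)=\sup\mathsf C_g\Big(\frac P{1+\Sigma}\Big).
$$

The first supremum is over degradation networks and the second is over all networks, in both cases with $\Sigma<\infty$.

**Remark 1.** The slotted codes of [1], [2] are codes in this sense, with $\lambda=M/(\tau_x+\tau_n)$, where $\tau_x$ is the symbol interval.

Rescaling time does not change $\Sigma$, so we take $c=1$ except in the statements of the theorems and the corollary. Let $\eta(t)=(1+t)^{-3/2}$ for $t>0$. The density $f$ is smooth on the real line, unimodal, and smaller than $1/2$. For $u>0$ and $j=0,1,2$,

$$
|f^{(j)}(u)|\lesssim(1+u^{-4})f(u)\lesssim\eta(u),\qquad \bar F(u)\asymp(1+u)^{-1/2}. \tag{1}
$$

## III. The Capacity for a Given Arrival Density

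In this section $g$ is any measurable function with $0\le g\le f$.

### A. An Upper Bound

For release times $x=(x_1,\dots,x_n)\in[0,1)^n$, let $\mathbb P_x$ be the law of the set of recorded arrivals. Its intensity is $\mu_x(t)=\sum_ig(t-x_i)$. Put

$$
d(\mu,\nu)=\int_0^\infty\Big(\mu\log\frac\mu\nu-\mu+\nu\Big)dt .
$$

**Definition 3 (Covering Cost).** For $n\ge1$,

$$
B_g(n)=\inf_{\mathcal N}\Big\{\log|\mathcal N|+\sup_{x\in[0,1)^n}\min_{\nu\in\mathcal N}d(\mu_x,\nu)\Big\},
$$

where $\mathcal N$ ranges over finite sets of positive integrable functions on $(0,\infty)$.

The arrivals do not form a Poisson process, but the discrepancy is small.

**Lemma 1.** For every positive integrable $\nu$,

$$
D(\mathbb P_x\|\Pi_\nu)\le d(\mu_x,\nu)+6\log(n+1).
$$

*Proof.* Add an outcome $\emptyset$ for an unrecorded particle. Let $\rho_i$ be the density of the $i$th outcome with respect to Lebesgue measure plus a unit mass at $\emptyset$, and let $\bar\rho$ be the average of the $\rho_i$. The matrix $G_{ij}=\frac1n\int\rho_i\rho_j/\bar\rho$ is positive semidefinite and doubly stochastic. Its eigenvalues therefore lie in $[0,1]$. By unimodality of $f$,

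$$
\operatorname{tr}G\le\int\max_i\rho_i\le1+\int\sup_{0\le y\le1}f(t-y)\,dt=2+\max f\le\tfrac52 .
$$

Let $\mathbb P^*$ be the law of the $n$ outcomes listed in uniformly random order. Expanding the square, as in [8], gives

$$
1+\chi^2(\mathbb P^*\|\bar\rho^{\otimes n})=\frac{n^n}{n!}\operatorname{per}G .
$$

By Wick's formula, $\operatorname{per}G=\mathbb E\prod_i|Z_i|^2$ for a circular complex Gaussian vector $Z$ with covariance $G$. For $0<\theta<1$,

$$
\prod_i|Z_i|^2\le(\|Z\|^2/n)^n\le n!\,(n\theta)^{-n}e^{\theta\|Z\|^2}.
$$

Also $1-\theta s\ge(1-\theta)^s$ for $s\in[0,1]$. Taking $\theta=n/(n+1)$, we obtain

$$
1+\chi^2\le\theta^{-n}\det(I-\theta G)^{-1}\le e(n+1)^{5/2}.
$$

A Poisson process of intensity $n\bar\rho$ has exactly $n$ points with probability at least $1/(e\sqrt n)$, and these points are then i.i.d. with density $\bar\rho$. We use $D\le\log(1+\chi^2)$, forget the order, and delete the points at $\emptyset$. This gives

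$$
D(\mathbb P_x\|\Pi_{\mu_x})\le2+3\log(n+1)\le6\log(n+1).
$$

Finally, $\log(d\Pi_{\mu_x}/d\Pi_\nu)$ is the sum of $\log(\mu_x/\nu)$ over the points, minus $\int(\mu_x-\nu)$. Its mean under $\mathbb P_x$ is $d(\mu_x,\nu)$. ∎

**Proposition 1.** If $B_g(n)\le\beta(1+n/\lambda)$ for all $n\ge1$, then $\mathsf C_g(\lambda)\lesssim\beta+\log(2+\lambda)$.

*Proof.* Choose $\mathcal N_n$ within $1$ of the infimum in Definition 3. Form a mixture $\mathbb Q$ by drawing $n\ge0$ with probability $1/((n+1)(n+2))$, then $\nu$ uniformly from $\mathcal N_n$, and then a sample of $\Pi_\nu$. For $n=0$ the sample is empty. By Lemma 1, every $x$ with $n$ particles satisfies

$$
D(\mathbb P_x\|\mathbb Q)\le\beta(1+n/\lambda)+1+8\log(n+2)\lesssim\big(\beta+\log(2+\lambda)\big)(1+n/\lambda).
$$

Divide $[0,T)$ into $\lceil T\rceil$ unit windows. Let the receiver wait forever, and tell it the window in which each recorded particle was released. Given the message, the outputs of different windows are independent. Comparing their law with a product of shifted copies of $\mathbb Q$ bounds the mutual information by the mean sum of the divergences above. The particle counts sum to at most $\lambda T$, so Fano's inequality proves the claim. ∎

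### B. A Lower Bound

The next bound uses the standard combination of pulse amplitude modulation, zero-forcing equalization and Euclidean decoding.

**Proposition 2.** Let $\Omega>0$ and $\Delta=2\pi/\Omega$. Suppose that $|\hat g|\ge a>0$ on $[\Omega,2\Omega]$, and that $\sum_{l\in\mathbb Z}g(t-l\Delta)\le b$ for all $t$. Then

$$
\mathsf C_g(\lambda)\ge\frac{\Omega}{4\pi}\log\frac{a^2\lambda}{36b}.
$$

*Proof.* We may assume $a^2\lambda\ge36b$. Since $b\Delta\ge\int g\ge a^2$, the number $V=\lambda\Delta^2b/a^2$ satisfies $V\ge\lambda\Delta\ge1$. Define

$$
w(t)=\operatorname{Re}\frac1\Omega\int_\Omega^{2\Omega}\frac{e^{-\mathrm i\omega t}}{\hat g(\omega)}\,d\omega .
$$

Then $\int w(t)g(t-l\Delta)dt=\mathbf 1\{l=0\}$, and Plancherel's identity gives $\|w\|_2^2\le\Delta/a^2$. Let $w_L=w\mathbf 1_{[-L,L]}$ and $\gamma_l=\int w_L(t)g(t-l\Delta)dt$. By Cauchy–Schwarz,

$$
\sum_l(\gamma_l-\mathbf 1\{l=0\})^2\le b\|w-w_L\|_2^2. \tag{2}
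$$

First suppose that $X_l$ particles are released at time $l\Delta$ for every $l\in\mathbb Z$, where the $X_l$ are i.i.d. uniform on $\{0,\dots,\lfloor\lambda\Delta\rfloor\}$. Let $Z_j$ be the sum of $w_L(t-j\Delta)$ over the arrival times $t$, plus the constant that makes $\mathbb EZ_j=\mathbb EX_j$.

Given the input, $Z_j$ has mean $\sum_l\gamma_lX_{j+l}$ plus that constant. Its conditional variance has expectation at most $(\lambda\Delta/2)\,b\|w\|_2^2\le V/2$. By (2), we can fix $L$ so that $\mathbb E(Z_j-X_j)^2<V$. The process $(X_j,Z_j)$ is a stationary function of an i.i.d. sequence, and hence is ergodic. Therefore

$$
\sum_{0\le j<m}(Z_j-X_j)^2\le mV \tag{3}
$$

with probability tending to one as $m\to\infty$.

Draw independent codewords $(X_l)_{0\le l<\lfloor T/\Delta\rfloor}$ from this input law. Each uses at most $\lambda T$ particles. The receiver adds simulated arrivals from pulses with $l<0$. It computes $Z_j$ for $0\le j<m=\lfloor T/\Delta\rfloor-\lceil L/\Delta\rceil$. By causality these statistics have their stationary law. The receiver looks for a unique codeword satisfying (3).

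For every real $z$ we have $\sum_{i\in\mathbb Z}e^{-(i-z)^2/(2V)}\le1+\sqrt{2\pi V}$. Markov's inequality then shows that a wrong codeword satisfies (3) with probability at most

$$
\Big(\frac{\sqrt e\,(1+\sqrt{2\pi V})}{\lambda\Delta}\Big)^m\le\Big(\frac{36b}{a^2\lambda}\Big)^{m/2}.
$$

The union bound gives the stated rate. Fixing a good realization of the codebook and of the simulated arrivals gives a deterministic code. ∎

## IV. Bounds on the Capacity at a Given Power

### A. Characterizing the Lifetime

**Lemma 2.** Every network satisfies

$$
t^2\bar F(t)\frac{S'(t)^2}{S(t)}\le1+\frac\Sigma2\quad(t>0),\qquad
\int_0^\infty t^2\bar F(t)\frac{\varphi'(t)^2}{\varphi(t)}\,dt\le4+\Sigma. \tag{4}
$$

*Proof.* Discard unreachable states. Each remaining $p_i$ is analytic, and is positive for $t>0$. Put $s_i=tp_i'/p_i$ and $U=\sum_ip_is_i^2$. As $t\downarrow0$, $s_i$ tends to the order of vanishing of $p_i$ at $0$. Hence $U(0+)=0$.

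Let $Q$ be the generator, with the destruction rates included on its diagonal. Then $p'=pQ$ and $(tp')'=p'+(tp')Q$. Differentiating $U=\sum_i(tp_i')^2/p_i$ gives

$$
\begin{aligned}
U'&=\sum_ip_i\big[2(Qs)_i+2s_i(Qs)_i-(Q(s^2))_i\big]\\
&=\sum_{i<j}\big[2(J_{ij}-J_{ji})(s_j-s_i)-(J_{ij}+J_{ji})(s_j-s_i)^2\big]+\varphi-\sum_i\kappa_ip_i(1+s_i)^2 .
\end{aligned}
$$

Each bracket in the last line is at most

$$
\frac{(J_{ij}-J_{ji})^2}{J_{ij}+J_{ji}}\le\frac12(J_{ij}-J_{ji})\log\frac{J_{ij}}{J_{ji}} .
$$

By Cauchy–Schwarz, the final sum is at least $(\varphi+t\varphi')^2/\varphi$. Since $(\bar FU)'\le\bar FU'$, integration yields

$$
\bar F(t)U(t)+\int_0^t\bar F(u)\frac{(\varphi(u)+u\varphi'(u))^2}{\varphi(u)}\,du\le1+\frac\Sigma2 .
$$

The first claim follows from $(tS')^2=(\sum_iv_ip_is_i)^2\le SU$. The second follows from $(u\varphi')^2\le2(\varphi+u\varphi')^2+2\varphi^2$. ∎

### B. Bounding the Covering Cost

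We use two classical entropy estimates, due to Birman and Solomjak and to Bronshtein; see [13, Theorem 2.7.5 and Corollary 2.7.10]. For every $W\ge1$:

- **(E1)** The nonincreasing functions $[0,1]\to[0,1]$ can be partitioned into at most $e^{KW}$ classes of $L^2$ diameter at most $W^{-1}$.
- **(E2)** The convex 1-Lipschitz functions $[0,1]\to[0,1]$ can be partitioned into at most $e^{KW}$ classes of uniform diameter at most $W^{-2}$.

The difficulty is that counting noise is small wherever the arrival intensity is small. We use the fact that, under degradation, later particles are at least as likely to be alive as earlier ones. They supply noise that masks the earlier release times.

**Lemma 3.** Let $g=fS$, where $S(u)=\Pr\{\xi>u\}$ for a random variable $\xi\in(0,\infty]$.

(a) In all cases, $B_g(n)\lesssim n^{1/3}$.

(b) If $\xi$ is the lifetime in a degradation network, then $B_g(n)\lesssim(n(1+\Sigma))^{1/5}$.

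*Proof.*

**Step 1: Rounding and localization.** Replace $x_i$ by $x_i^\circ=(\lfloor nx_i\rfloor+1)/n\in(0,1]$. Since $S$ is nonincreasing, (1) gives

$$
\mu_x\le\mu_{x^\circ}+K\eta,\qquad\int\mu_x=\int\mu_{x^\circ}.
$$

For $y\in(0,1]$ and $t>y$, let $r(y,t)$ be the least integer $r\ge0$ with $\lceil2^rt\rceil-\lceil2^ry\rceil\ge3$. Then

$$
r(y,t)=r\ \Rightarrow\ t-y>2\cdot2^{-r},\qquad r(y,t)>r\ \Rightarrow\ t-y<3\cdot2^{-r}. \tag{5}
$$

Call $\mathcal I=((j-1)2^{-r},j2^{-r}]\subset(0,1]$ an interval of level $r$. The set $\mathcal T_{\mathcal I}=\{t:r(y,t)=r\}$ is the same for all $y\in\mathcal I$. Define

$$
\mu_{\mathcal I}(t)=\mathbf 1\{t\in\mathcal T_{\mathcal I}\}\sum_{i:\,x_i^\circ\in\mathcal I}g(t-x_i^\circ).
$$

Let $r_0$ be the least $r\ge0$ such that $f\le1/n$ on $(0,3\cdot2^{-r}]$. Then $2^{r_0}\lesssim\log(2n)$. From now on we use only intervals of level at most $r_0$.

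By (5), the part of $\mu_{x^\circ}$ omitted from $\sum_{\mathcal I}\mu_{\mathcal I}$ is at most $\mathbf 1\{t<4\}$. Hence, for an absolute constant $K_0$, the function $m=\sum_{\mathcal I}\mu_{\mathcal I}+K_0\eta$ satisfies $m\ge\mu_x$ and $\int(m-\mu_x)\lesssim1$.

For numbers $m\ge\mu\ge0$ and $\nu>0$,

$$
\mu\log\frac\mu\nu-\mu+\nu\le\frac{(\mu-\nu)^2}\nu\le\frac{2(m-\nu)^2}\nu+2(m-\mu).
$$

The second inequality is immediate if $\mu\ge\nu$. If $\mu<\nu$, split the interval $[\mu,\nu]$ at $\min\{m,\nu\}$. The upper piece has length at most $|m-\nu|$, and the lower piece has length at most $\min\{\nu,m-\mu\}$.

We will take $\nu=\sum_{\mathcal I}\tilde\mu_{\mathcal I}+K_0\eta$ for suitable $\tilde\mu_{\mathcal I}\ge0$. By Cauchy–Schwarz,

$$
d(\mu_x,\nu)\lesssim1+\sum_{\mathcal I}\chi_{\mathcal I},\qquad
\chi_{\mathcal I}=\int\frac{(\mu_{\mathcal I}-\tilde\mu_{\mathcal I})^2}{\tilde\mu_{\mathcal I}}\,dt. \tag{6}
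$$

**Step 2: A finite description.** Fix $\mathcal I$ of level $r$, and rank its particles from latest to earliest. For $0\le l\le\log_2n$, group $l$ consists of the particles of ranks $2^l,\dots,2^{l+1}-1$, as far as they exist. With sums taken over this group, put

$$
N_l(y)=\sum\mathbf 1\{x_i^\circ>y\},\qquad A_l(y)=\sum(x_i^\circ-y)_+ .
$$

The *record* of a group lists its size and, if it is nonempty, its earliest time, its latest time, and the sum of its times. It also lists one class at a resolution $W_{r,l}\ge1$ chosen below. For (a) this is the (E1) class of $2^{-l}N_l$. For (b) it is the (E2) class of $2^{-l}A_l$. The logarithm of the number of possible records is $\lesssim W_{r,l}+\log(2n)$.

For each possible record, fix one multiset of grid points with that record. Replace every group by this representative. Denote the new times by $\tilde x_i\in\mathcal I$, and define $\tilde\mu_{\mathcal I}$, $\tilde N_l$ and $\tilde A_l$ from them. The records determine $\nu$, and there are $\lesssim\log^2(2n)$ pairs $(\mathcal I,l)$. So $\nu$ lies in a fixed set $\mathcal N$ with

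$$
\log|\mathcal N|\lesssim\log^3(2n)+\sum_{r\le r_0}2^r\sum_lW_{r,l}. \tag{7}
$$

Write $N,A,\tilde N,\tilde A$ for the sums over $l$. Both $N_l-\tilde N_l$ and $A_l-\tilde A_l$ vanish outside the interval $[\text{earliest},\text{latest})$ of group $l$. These intervals are disjoint. On the $l$th one, $\tilde N\ge2^l$, because the latest particle of the group and all $2^l-1$ particles of the preceding groups are counted. Therefore, in cases (a) and (b) respectively,

$$
\int\frac{(N-\tilde N)^2}{\tilde N}\le\sum_l\frac{2^l}{W_{r,l}^2},\qquad
\int\frac{(A-\tilde A)^2}{\tilde N}\le\sum_l\frac{2^l}{W_{r,l}^4}. \tag{8}
$$

**Step 3: The masking noise.** For $t\in\mathcal T_{\mathcal I}$, put

$$
H(t)=\sum_iS(t-\tilde x_i),\qquad f_*(t)=\inf_{y\in\mathcal I}f(t-y).
$$

Because $S$ is a survival function,

$$
\tilde\mu_{\mathcal I}(t)\ge f_*(t)H(t),\qquad S(t-y)\tilde N(y)\le H(t),\qquad\mathbb E\tilde N(t-\xi)=H(t). \tag{9}
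$$

Let $y\in\mathcal I$ and $u=t-y$. By (5), every age $t-y'$ with $y'\in\mathcal I$ lies between $2u/3$ and $3u/2$. Thus $f_*(t)\gtrsim u^{-3/2}e^{-3/(4u)}$. By (1), for $j=0,1,2$,

$$
\frac{f^{(j)}(u)^2}{f_*(t)}\lesssim u^{-3/2}(1+u^{-8})e^{-1/(4u)}\lesssim2^{-10r}\min\{\eta(u),u^2\bar F(u)\}. \tag{10}
$$

For $r=0$, the last step holds because $u>2$. For $r\ge1$, we have $u<6\cdot2^{-r}\le3$, and the middle expression is $\lesssim u^{12}$.

**Step 4: Proof of (b).** The original and new times have the same number and the same sum. Taylor's formula with integral remainder gives, for $t\in\mathcal T_{\mathcal I}$,

$$
\mu_{\mathcal I}(t)-\tilde\mu_{\mathcal I}(t)=\int_{\mathcal I}(f''S-2f'\varphi-f\varphi')(t-y)\,(A-\tilde A)(y)\,dy .
$$

Apply Cauchy–Schwarz to the first term with weight $S(t-y)\tilde N(y)$, and to the other two with weight $\varphi(t-y)\tilde N(y)$. By (9), each weight has integral at most $H(t)$ over $\mathcal I$. The factor $H(t)$ cancels on division by $\tilde\mu_{\mathcal I}$, leaving

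$$
\frac{(\mu_{\mathcal I}-\tilde\mu_{\mathcal I})^2}{\tilde\mu_{\mathcal I}}(t)\lesssim\frac1{f_*(t)}\int_{\mathcal I}\Big[(f'')^2+(f')^2\varphi+f^2\frac{(\varphi')^2}\varphi\Big](t-y)\,\frac{(A-\tilde A)^2}{\tilde N}(y)\,dy .
$$

Integrate over $t\in\mathcal T_{\mathcal I}$ with $y$ fixed. By (10), (4) and (8),

$$
\chi_{\mathcal I}\lesssim2^{-10r}(1+\Sigma)\sum_l2^lW_{r,l}^{-4}.
$$

Choose $W_{r,l}=\max\{1,(2^{l-10r}(1+\Sigma))^{1/5}\}$. Then $\chi_{\mathcal I}\lesssim\sum_lW_{r,l}$. Summing the geometric series in $l$, we get from (6) and (7)

$$
B_g(n)\lesssim\log^3(2n)+\sum_{r\ge0}2^r2^{-2r}(n(1+\Sigma))^{1/5}\lesssim(n(1+\Sigma))^{1/5}.
$$

**Step 5: Proof of (a).** With $f(\infty)=0$, we have

$$
f(t-x)\mathbf 1\{x>t-\xi\}=f(\xi)\mathbf 1\{x>t-\xi\}-\int f'(t-y)\mathbf 1\{t-\xi<y<x\}\,dy .
$$

Summing over particles and averaging over $\xi$ gives, for $t\in\mathcal T_{\mathcal I}$,

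$$
\mu_{\mathcal I}(t)-\tilde\mu_{\mathcal I}(t)=\mathbb E\big[f(\xi)(N-\tilde N)(t-\xi)\big]-\int_{\mathcal I}(f'S)(t-y)(N-\tilde N)(y)\,dy .
$$

Let $\delta=(N-\tilde N)^2/\tilde N$, which vanishes outside $\mathcal I$. Cauchy–Schwarz, (9) and (10) give

$$
\frac{(\mu_{\mathcal I}-\tilde\mu_{\mathcal I})^2}{\tilde\mu_{\mathcal I}}(t)\lesssim2^{-10r}\Big(\mathbb E\,\delta(t-\xi)+\int_{\mathcal I}\eta(t-y)\delta(y)\,dy\Big).
$$

By (8), $\chi_{\mathcal I}\lesssim2^{-10r}\sum_l2^lW_{r,l}^{-2}$. Take $W_{r,l}=\max\{1,2^{(l-10r)/3}\}$ and sum as in Step 4. ∎

For a general network, $S$ need not be monotone and (9) is unavailable. We use random sampling instead, in the manner of Maurey's empirical method.

**Lemma 4.** For every network, $B_g(n)\lesssim z^{1/4}\log(2z)$, where $z=n(1+\Sigma)$.

*Proof.* Let $\psi=\sqrt g$. By (1) and the first bound in (4), $\psi'(u)^2\lesssim(1+\Sigma)\eta(u)$ for $u>0$. Since $\psi$ is continuous and vanishes for $u\le0$,

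$$
|\psi(t-y)-\psi(t-y')|^2\lesssim(1+\Sigma)\eta(t)|y-y'|^2,\qquad y,y'\in[0,1]. \tag{11}
$$

Put $W=\lceil z^{1/4}\rceil$. Split the particles into at most $2W$ cells, each lying in an interval of length $1/W$ and containing $n_j\le\lceil n/W\rceil$ particles. Independently in each cell, let $\theta_j$ be the release time of a uniformly chosen particle. Then $\mu^*(t)=\sum_jn_jg(t-\theta_j)$ has mean $\mu_x(t)$.

Comparing $g(t-\theta_j)$ with its minimum over the cell and using (11), we find

$$
\operatorname{Var}g(t-\theta_j)\lesssim(1+\Sigma)W^{-2}\eta(t)\,\mathbb Eg(t-\theta_j).
$$

Cells with one particle contribute no variance, and all others have $n_j\le2n/W$. Hence $\operatorname{Var}\mu^*\lesssim zW^{-3}\eta\,\mu_x$. Some realization therefore satisfies

$$
\int(\sqrt{\mu^*}-\sqrt{\mu_x})^2\le\int\frac{(\mu^*-\mu_x)^2}{\mu_x}\lesssim zW^{-3}\le W .
$$

Round each $\theta_j$ down to a multiple of $1/\lceil z\rceil$, and call the resulting intensity $\tilde\mu$. By (11) and the Euclidean triangle inequality, $(\sqrt{\tilde\mu}-\sqrt{\mu^*})^2\lesssim\eta$. Thus $\nu=\tilde\mu+\eta$ satisfies $\int(\sqrt\nu-\sqrt{\mu_x})^2\lesssim W$ and $\mu_x/\nu\lesssim n$.

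For $s\ge0$ we have $s\log s-s+1\lesssim(\sqrt s-1)^2\log(2+s)$. It follows that $d(\mu_x,\nu)\lesssim W\log(2n)$. There are at most $((n+1)\lceil z\rceil)^{2W}$ possible functions $\nu$. ∎

### C. A Chemical Timer

For $k\ge2$, consider the chain on $\{1,\dots,k\}$ that starts in state $1$ and has rates

$$
q_{i,i+1}=2k\ \ (i<k),\qquad q_{i,i-1}=k\ \ (1<i<k),\qquad q_{k,k-1}=\sqrt k,\qquad\kappa_k=2\sqrt k. \tag{12}
$$

All other rates are zero.

We use the following theorem of Karlin–McGregor and Keilson; see [14]. Suppose that an irreducible finite birth–death chain starts at one end and is destroyed only from the other end. Then its lifetime is distributed as a sum of independent exponential variables whose rates are the eigenvalues of $-Q$.

**Lemma 5.** For the chain (12), $\varphi$ is unimodal, $1+\Sigma\le3k$, and $\mathbb E|\xi-\tau|\le7/\sqrt k$ for some $\tau\in[1/6,6]$.

*Proof.* A convolution of exponential densities is log-concave, so $\varphi$ is unimodal.

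Speed up both exits from state $k$ by the factor $\sqrt k$, and call the new lifetime $\xi_0$. The new matrix $-Q$ is similar to a symmetric tridiagonal matrix with diagonal $(2k,3k,\dots,3k)$ and off-diagonal entries $-\sqrt2\,k$. By Gershgorin's theorem its eigenvalues lie in $[k/6,6k]$. Hence $\tau=\mathbb E\xi_0\in[1/6,6]$ and $\operatorname{Var}\xi_0\le36/k$.

Couple the two chains by this time change. Then $\xi-\xi_0$ lies between zero and the time that the original chain spends in state $k$. That time has mean $\int p_k=1/\kappa_k$. This proves the bound on $\mathbb E|\xi-\tau|$, and also $\mathbb E\xi\le7$.

The current $\Phi_i=J_{i,i+1}-J_{i+1,i}$ equals $-(p_1+\dots+p_i)'$, so it has integral $1$. Summation by parts gives

$$
\sigma=\sum_{i<k}\Phi_i\log\frac{q_{i,i+1}}{q_{i+1,i}}-\sum_ip_i'\log p_i-\varphi\log\frac\varphi{\kappa_k}.
$$

The term $-\sum_ip_i'\log p_i$ integrates to $-1$. Also $-\int\varphi\log\varphi\le1+\log\mathbb E\xi$. Therefore

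$$
\Sigma\le\int\sigma\le(k-2)\log2+2\log(2\sqrt k)+\log7\le3k-1. \qquad∎
$$

### D. Bounds on the Capacity

**Theorem 1.** There is an absolute constant $K$ such that, whenever $Pc\ge K$ and $K\le\lambda c\le\infty$,

$$
\frac1{Kc}\min\{(Pc)^{1/5},(\lambda c)^{1/3}\}\le\mathsf C_{\rm deg}(\lambda,P)\le\frac Kc\min\{(Pc)^{1/5},(\lambda c)^{1/3}\}.
$$

*Proof.* For the upper bound, fix a degradation network and put $\lambda'=\min\{\lambda,P/(1+\Sigma)\}$. Lemma 3 gives

$$
B_g(n)\lesssim\min\{P^{1/5},\lambda^{1/3}\}(1+n/\lambda').
$$

Now apply Proposition 1 at release rate $\lambda'$. Its logarithmic term is absorbed because $\lambda'\le\min\{\lambda,P\}$.

For the lower bound, let $\Omega\ge1$ and use the chain (12) with $k=\lceil K_1\Omega^2\rceil$. Define

$$
\Psi(\omega)=\mathbb E\big[f(\xi)e^{-\mathrm i\omega\xi}\big].
$$

The function $t\mapsto f(t)e^{-\mathrm i\omega t}$ has Lipschitz constant $\lesssim1+|\omega|$. By Lemma 5, a sufficiently large absolute constant $K_1$ ensures

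$$
|\Psi(\omega)|\ge\tfrac12\min_{[1/6,6]}f,\qquad|\omega|\le2\Omega. \tag{13}
$$

Set all $v_i=1$. Two integrations by parts, using that $f'$ is bounded and $f''$ is integrable, give

$$
\hat g(\omega)=\mathbb E\int_0^\xi f(t)e^{-\mathrm i\omega t}dt=-\frac{\Psi(\omega)}{\mathrm i\omega}+O(\omega^{-2}), \tag{14}
$$

with an absolute implied constant. Once $\Omega$ exceeds an absolute constant, we may therefore take $a\asymp1/\Omega$ in Proposition 2.

Any nonnegative unimodal function $h$ satisfies

$$
\sum_lh(t-l\Delta)\le\max h+\frac1\Delta\int h. \tag{15}
$$

Since $g\le f$, we may take $b\asymp\Omega$. A release rate $K_2\Omega^3$, with $K_2$ a large absolute constant, then achieves at least $\Omega/(4\pi)$ nats per unit time. By Lemma 5 it uses power at most $3kK_2\Omega^3\lesssim\Omega^5$. Choose $\Omega$ to be a sufficiently small absolute multiple of $\min\{P^{1/5},\lambda^{1/3}\}$. ∎

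**Theorem 2.** There is an absolute constant $K$ such that, whenever $Pc\ge K$,

$$
\frac{(Pc)^{1/4}}{Kc}\le\mathsf C_{\rm all}(P)\le\frac{K(Pc)^{1/4}\log(Pc)}c .
$$

*Proof.* Fix a network and put $\lambda'=P/(1+\Sigma)$. In Lemma 4 we have $z=Pn/\lambda'$, so

$$
B_g(n)\lesssim P^{1/4}\log(2P)(1+n/\lambda').
$$

Proposition 1 gives the upper bound.

For the lower bound, use the same chain as in Theorem 1, but let only the last state be detectable: $v_k=1$ and $v_i=0$ for $i<k$. Then $S=\varphi/(2\sqrt k)$ and $\hat g=\Psi/(2\sqrt k)$. By (13), we may again take $a\asymp1/\Omega$.

Now $S$ is unimodal, is at most $1$, and has integral $1/(2\sqrt k)$. Since $g\le S$, (15) allows $b\asymp1$. Thus a release rate $K_2\Omega^2$ achieves $\Omega/(4\pi)$, at power $\lesssim\Omega^4$. Take $\Omega$ to be a small absolute multiple of $P^{1/4}$. ∎

**Remark 2.** Both constructions achieve the same orders if the last step is also reversible and charged. Replace destruction by a jump at rate $2\sqrt k$ to an undetectable state $k+1$, with return rate $\epsilon=2\sqrt k\,e^{-k}$. This chain obeys detailed balance with a stationary law $\pi$. Hence $\sigma=-\frac d{dt}D(p(t)\|\pi)$, and $\Sigma\le\log(1/\pi_1)\lesssim k$.

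The function $S(t)$ changes by at most $\min\{1,\epsilon t\}$, so $g(t)$ changes by $O(\epsilon^{1/4}(1+t)^{-5/4})$. The parameters $a$ and $b$ therefore change by $O(\epsilon^{1/4})$ and $O(\Omega\epsilon^{1/4})$. Both changes are negligible for large $\Omega$, since $k\asymp\Omega^2$.

## V. Comparison with the Deterministic Lifetime

Let $\mathsf C_{\rm det}(\lambda)$ be the capacity of Definition 1 when $\xi\equiv\tau_n$. This is the channel of [1] without the restrictions to slots and to one particle per slot.

**Corollary 1.** Fix $c$ and $\tau_n\in(0,\infty)$, and let $\lambda\to\infty$. Then $\mathsf C_{\rm det}(\lambda)=\Theta(\lambda^{1/3})$. Moreover, for any power budget $P(\lambda)>0$,

$$
\liminf_{\lambda\to\infty}\frac{\mathsf C_{\rm deg}(\lambda,P(\lambda))}{\mathsf C_{\rm det}(\lambda)}>0
\quad\Longleftrightarrow\quad
\liminf_{\lambda\to\infty}\frac{P(\lambda)}{\lambda^{5/3}}>0 .
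$$

*Proof.* Lemma 3(a) and Proposition 1 give the upper bound on $\mathsf C_{\rm det}$. For the lower bound, (14) holds with $|\Psi|\equiv f(\tau_n)>0$. The argument of Theorem 1 then applies with constants that depend on $\tau_n$. The equivalence follows from Theorem 1 and monotonicity in $P$. ∎

Making the particles takes power of order $\lambda$. Degrading them precisely enough to match the idealized channel takes a further factor of order $\lambda^{2/3}$, however many reaction states are available.

## VI. Conclusions

We studied the DBMT channel when the particle's lifetime is produced by first-order reactions with constant rates and their dissipation is counted. At high power, and with no separate limit on the release rate, the best capacity under degradation grows as $P^{1/5}$. A biased chain of reactions with pulse amplitude modulation attains this order, and no other degradation network or code improves it. Delayed activation attains $P^{1/4}$, which is optimal among all networks in the model up to a logarithmic factor.

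We have not removed that factor or identified the leading constants. The converses do not cover reactions between information particles, or rates that depend on position or on an external clock.
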